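# TRUSS DESIGN WITH AND WITHOUT VANISHING CONSTRAINTS: APPROXIMATION METHODS, HARDNESS, AND A SEPARATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The motivating example of a mathematical program with vanishing constraints is the least-weight design of an elastic truss, where the stress bound of a bar is dropped if the bar is removed. Such constraints are known to be degenerate. We ask whether they also make the problem harder for every algorithm, and prove that they do, unless P = NP. We treat trusses of one material, with equal stress limits in tension and compression, a fixed number $k$ of load cases, and a prescribed minimum volume for each bar. When zero minimum volumes are admitted along with positive ones, so that constraints may vanish, the threshold of polynomial-time approximability is exactly $1+k/4$ for $k\le4$, and exactly $\sqrt k$ for $k\ge4$. When all minimum volumes are positive, which is the classical sizing problem, the optimal weight can be approximated within a strictly smaller factor for every $k$. For a single load we also determine the threshold of the sizing problem. It equals $(2+\sqrt5)/4\approx1.059$, as against $5/4$ with vanishing constraints, and a design within any larger factor is obtained from two convex quadratic programs. For many loads, the threshold of the sizing problem is of order $\sqrt k$. The hardness results hold for plane trusses in which bars may cross.

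**Key words:** mathematical program with vanishing constraints, truss design, stress constraints, approximation algorithm, hardness of approximation.

**AMS subject classifications.** 90C30, 90C60, 74P05, 68Q17

## 1 Introduction

The subject of this paper is the problem

$$\begin{array}{ll}\text{minimize}&\sum_{i=1}^m x_i\\ \text{subject to}&K(x)u^j=f^j,\quad x_i\ge l_i,\quad (\langle b_i,u^j\rangle^2-1)\,x_i\le0,\\ &i=1,\dots,m,\quad j=1,\dots,k,\end{array}\tag{1.1}$$

in the variables $x\in\mathbf R^m$ and $u^1,\dots,u^k\in\mathbf R^n$, where $K(x)=\sum_i x_ib_ib_i^{\rm T}$. The data are rational, $l_i\ge0$, the vectors $b_i$ are nonzero and span $\mathbf R^n$, and not all the $f^j$ are zero. The optimal value is denoted by $v$.

This is the least-weight problem for a linearly elastic truss of one material, with Young's modulus and the stress limit normalized to one. Here $x_i$ is the volume of bar $i$, $l_i$ is its least admissible volume, and $u^j$ is the displacement of the joints under the load $f^j$. The vector $b_i$ consists of the direction cosines of the bar divided by its length, so that $\langle b_i,u^j\rangle$ is the stress. Buckling constraints and upper bounds on the volumes are not imposed.

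If $l_i=0$, bar $i$ may be removed, and its stress bounds disappear with it. This feature led Achtziger and Kanzow [2] to introduce *mathematical programs with vanishing constraints* (MPVC). If all $l_i$ are positive, no constraint can vanish, and (1.1) is the *sizing problem*, whose treatment by nonlinear programming goes back to Schmit [19]. After elimination of the displacements, the sizing problem satisfies the Mangasarian–Fromovitz constraint qualification everywhere, since increasing all volumes in proportion relaxes every active constraint. The following example, which will be needed again, shows how different the two cases can be.

**Example 1.1** Let $n=k$, and let $f^j=e^j$ be the unit vectors. Take a bar with vector $\xi$ and minimum volume $2^{-k}$ for each $\xi\in\{-1,1\}^k$. Take also a bar with vector $\lambda e^h$ and minimum volume $\delta$ for each $h=1,\dots,k$, where $\lambda>0$.

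If $\delta=0$, then $x=l$ gives $K(x)=I$, and $v=1$. Let $\delta>0$, and let $W_1\ge1$ and $W_2$ be the weights of the two families of bars in a feasible design. The stress bounds of the second family give $\lambda(K(x)^{-1})_{hh}\le1$. Hence $K(x)_{hh}\ge\lambda$, and summation over $h$ yields

$$kW_1+\lambda^2W_2\ge k\lambda .$$

Therefore, however small $\delta>0$ is,

$$v\ge1+k/4\ \text{ if }\lambda=2\text{ and }k\le4,\qquad v\ge\lambda\ \text{ if }\lambda\le\sqrt k.\tag{1.2}$$

Optimal designs in which a removed bar would be overstressed were observed by Sved and Ginos [20]; see also [15]. A relaxation intended to reach them was proposed in [6]. Izmailov and Solodov [14] developed second-order conditions, sensitivity theory and a relaxation method for general MPVC. They regard these problems as difficult on account of the failure of constraint qualifications. Yet they also prove that the special second-order sufficient condition for MPVC is equivalent to the classical one. This raises the question whether the additional difficulty belongs to the formulation or to the problem itself. Results on convergence to stationary points, and numerical experience, such as those in [4, 13], do not decide it.

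We answer this question for (1.1) in terms of approximability. To *approximate $v$ within a factor* $\alpha\ge1$ means to compute a number in $[v,\alpha v]$. The *threshold* of a class of problems is the infimum of those $\alpha$ for which this can be done in polynomial time. The number $k$ is fixed throughout. Set

$$\gamma_k=\begin{cases}1+k/4,&k\le4,\\ \sqrt k,&k\ge4,\end{cases}\qquad\qquad \beta_k=\begin{cases}(2+\sqrt5)/4,&k=1,\\ 9/7,&k=2,\\ 3(1+\sqrt{3k})/8,&k\ge3.\end{cases}$$

Our results are the following, provided P $\ne$ NP.

| Problem | Threshold for $k=1$ | Threshold for $k\ge2$ |
|---|---|---|
| vanishing constraints admitted ($l\ge0$) | exactly $5/4$ | exactly $\gamma_k$ |
| no vanishing constraints ($l>0$) | exactly $(2+\sqrt5)/4$ | between $\max\{\beta_1,(1+\sqrt k)/4\}$ and $\beta_k$ |

Since $\beta_k<\gamma_k$ for all $k$, admitting vanishing constraints strictly raises the threshold for every number of load cases. In particular, unless P = NP, no polynomial-time reformulation turns (1.1) into a sizing problem with the same $k$ and nearly the same optimal value.

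The algorithms return feasible designs, except for the sizing problem with $k\ge2$, where we only approximate the optimal value. The hard instances in the first row contain both removable and non-removable bars. For $k=1$ both kinds are necessary, because the case $l=0$ reduces to linear programming [7].

The closest earlier complexity result known to us is the NP-hardness of truss design with bar sizes taken from a discrete catalogue [21]. We know of no published approximation threshold for the continuous problem (1.1), with or without vanishing constraints.

Sections 2 and 3 present the algorithms for the general problem and for the sizing problem, respectively. Section 4 gives one reduction, valid for both problems, which converts a suitable finite example into a hardness result. The examples are supplied in Section 5.

We write $|\cdot|$ for the Euclidean norm and set $Q=[-1,1]^k$. Let $F$ and $U$ be the matrices with columns $f^j$ and $u^j$. The *stress vector* of bar $i$ is $\sigma_i=U^{\rm T}b_i\in\mathbf R^k$, and we call $q_i=x_i\sigma_i$ its *force*. The constraints of (1.1) say that $x\ge l$, that $\sum_ib_iq_i^{\rm T}=F$, and that $\sigma_i\in Q$ whenever $x_i>0$. They hold for any sufficiently large uniform design. We shall repeatedly use the identity of virtual work: for any $q_i\in\mathbf R^k$ and $Z\in\mathbf R^{n\times k}$,

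$$\sum_ib_iq_i^{\rm T}=F\quad\Longrightarrow\quad\sum_i\langle q_i,Z^{\rm T}b_i\rangle=\langle F,Z\rangle,\tag{1.3}$$

where $\langle F,Z\rangle={\rm tr}\,F^{\rm T}Z$.

## 2 Approximation in the Presence of Vanishing Constraints

For the general problem, it suffices to discard the stress constraints and minimize the sum of the weight and the compliances. The convexity of such problems and their optimality conditions are classical; see, e.g., [1]. What we need is a comparison of the resulting design with the optimum of (1.1).

**Theorem 2.1** *For every fixed $k$ and $\alpha>\gamma_k$, a feasible point of* (1.1) *of weight at most $\alpha v$ can be computed in polynomial time.*

**Proof.** The equilibrium equations give $v\ge v_0$, where $v_0=\max_j\|f^j\|_\infty/\max_i\|b_i\|_\infty>0$. Fix a small rational $\varepsilon>0$, and set $\delta=\varepsilon v_0/m$ and $l_i'=l_i+\delta$. On the set $\{x\mid x\ge l'\}$, consider the convex function

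$$\Phi(x)=\sum_ix_i+\langle F,K(x)^{-1}F\rangle .$$

Its partial derivatives are $g_i=1-|\sigma_i|^2$, where $\sigma_i=F^{\rm T}K(x)^{-1}b_i$. We first compute a rational $x\ge l'$ such that

$$g_i\ge-\varepsilon\ \ \forall\,i,\qquad\sum_i(x_i-l_i')g_i\le\varepsilon v_0 .\tag{2.1}$$

To see that this takes polynomial time, note that $K(x)\succeq\delta\sum_ib_ib_i^{\rm T}$ on the set in question. Thus the gradient of $\Phi$ has there a Lipschitz constant $\Lambda$ of polynomial encoding length. The minimizers lie in the box $l_i'\le x_i\le\Phi(l')$. For $\zeta\in(0,1)$, the ellipsoid method [10] finds a point $x$ of this box that is optimal within $\zeta^2$, in time polynomial in the input length and $\log(1/\zeta)$. If $x+d\ge l'$, comparison of $\Phi(x)$ with $\Phi(x+\zeta d)$ gives

$$\langle g,d\rangle\ge-\zeta(1+\Lambda|d|^2/2).$$

Taking $d=e^i$ and $d=l'-x$, we obtain (2.1) for some $\zeta$ of polynomial encoding length.

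By (2.1), $|\sigma_i|\le1+\varepsilon$ for all $i$, so the design $(1+\varepsilon)x$ is feasible. Let $x^*$ be any feasible design, with forces $q_i^*$. Then $|q_i^*|\le\sqrt k\,x_i^*$, and (1.3) gives $\sum_ix_i|\sigma_i|^2=\sum_i\langle q_i^*,\sigma_i\rangle$. Using also $g_i\le1$ and $l\le x^*$, we obtain

$$\sum_ix_i=\sum_ix_ig_i+\sum_i\langle q_i^*,\sigma_i\rangle\le2\varepsilon v_0+\sum_ix_i^*\left(\max\{0,1-|\sigma_i|^2\}+\sqrt k\,|\sigma_i|\right).$$

The maximum of $1-t^2+\sqrt k\,t$ over $[0,1]$ is $\gamma_k$. Hence each expression in parentheses is at most $(1+\varepsilon)\gamma_k$. The weight of $(1+\varepsilon)x$ is therefore at most $(1+\varepsilon)(2\varepsilon+(1+\varepsilon)\gamma_k)v$, which is at most $\alpha v$ for $\varepsilon$ small enough. ■

## 3 Approximation without Vanishing Constraints

In this section, all $l_i$ are positive. The optimal displacements then satisfy the stress bounds in every bar, however thin. This is convex information, and it is what we lose when constraints may vanish.

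The method of Section 2 keeps all stress vectors in the unit ball. We shall instead keep $\sigma_i$ in a smaller ball inside $Q$, whose center is found from a convex problem. Choose $\tau\in(0,1/2)$ such that

$$\kappa=(1-\tau)^2-k\tau^2>0,$$

with $\tau\le1/4$ if $k\ge2$. Set

$$\beta=\max\left\{\frac{(1-\tau)^2}{4\tau\kappa},\ 1+\frac\kappa4\right\}\ \text{ if }k=1,\qquad\beta=\frac{(1-\tau)^2}{4\tau\kappa}\ \text{ if }k\ge2.\tag{3.1}$$

The convex problem, in the variables $V\in\mathbf R^{n\times k}$ and $r_i\in\mathbf R^k$, is

$$\begin{array}{ll}\text{minimize}&J(V,r)=(1-\tau)\sum_i|r_i|+\tau\left(\sum_il_i|s_i|^2-\langle F,V\rangle\right)\\ \text{subject to}&\sum_ib_i(l_is_i+r_i)^{\rm T}=F,\quad s_i=V^{\rm T}b_i\in Q,\ i=1,\dots,m.\end{array}\tag{3.2}$$

By (1.3), at its feasible points we have

$$J(V,r)=\sum_i\big((1-\tau)|r_i|-\tau\langle r_i,s_i\rangle\big).\tag{3.3}$$

**Proposition 3.1** *Let $l>0$, and let $(V,r)$ be feasible in* (3.2). *Then there exists $x\ge l$ whose stress vectors $\sigma_i=F^{\rm T}K(x)^{-1}b_i$ satisfy*

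$$|\sigma_i-\tau s_i|\le1-\tau\ \ \forall\,i,\quad\text{with equality whenever }x_i>l_i.\tag{3.4}$$

*Every such $x$ is a feasible design, and*

$$\sum_ix_i\le\beta\sum_il_i+J(V,r)/\kappa.\tag{3.5}$$

**Proof.** For $M>0$, consider the mapping of the box $\prod_i[l_i,l_i+M]$ into itself whose $i$-th component is the projection of

$$x_i+|\sigma_i-\tau s_i|-(1-\tau)$$

onto $[l_i,l_i+M]$. It is continuous, so it has a fixed point $x$ by Brouwer's theorem. At this point, $x_i>l_i$ implies $|\sigma_i-\tau s_i|\ge1-\tau$, while $x_i<l_i+M$ implies the reverse inequality.

If $x_i=l_i+M$, then $|\sigma_i|\ge1-\tau-\tau\sqrt k>0$. On the other hand,

$$x_i|\sigma_i|^2\le\langle F,K(x)^{-1}F\rangle\le\langle F,K(l)^{-1}F\rangle .$$

These inequalities are incompatible for $M$ large, which proves (3.4). Feasibility follows from $\|\sigma_i\|_\infty\le\tau\|s_i\|_\infty+1-\tau\le1$.

To prove (3.5), set $w_i=\sigma_i-\tau s_i$ and $z_i=\sigma_i-2\tau s_i$. If $x_i>l_i$, then

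$$\langle\sigma_i,z_i\rangle=|w_i|^2-\tau^2|s_i|^2\ge\kappa .$$

Apply (1.3), with $Z=K(x)^{-1}F-2\tau V$, to the forces $x_i\sigma_i$ and to the forces $l_is_i+r_i$. This gives

$$\kappa\sum_i(x_i-l_i)\le\sum_i(x_i-l_i)\langle\sigma_i,z_i\rangle=\sum_il_i\langle s_i-\sigma_i,z_i\rangle+\sum_i\langle r_i,z_i\rangle .$$

Since $z_i=w_i-\tau s_i$ and $|w_i|\le1-\tau$, the last sum is at most $J(V,r)$, by (3.3). It remains to show that

$$\kappa+\langle s_i-\sigma_i,z_i\rangle\le\kappa\beta.\tag{3.6}$$

If $k=1$, then $\kappa=1-2\tau$, and the numbers $s_i-\sigma_i$ and $z_i$ add up to $\kappa s_i$. Their product is thus at most $\kappa^2/4$, and (3.6) follows. If $k\ge2$, we use $\kappa\le(1-\tau)^2-\tau^2|s_i|^2$ and $\tau\le1/4$ to obtain

$$\begin{aligned}\kappa+\langle s_i-\sigma_i,z_i\rangle&=\kappa+\langle s_i,w_i\rangle-\tau(1-\tau)|s_i|^2-|w_i|^2\\&\le(1-\tau)^2+\langle s_i,w_i\rangle-\tau|s_i|^2-|w_i|^2\\&\le(1-\tau)^2+\left(\frac1{4\tau}-1\right)|w_i|^2\\&\le\frac{(1-\tau)^2}{4\tau}=\kappa\beta .\end{aligned}$$

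This completes the proof. ■

**Theorem 3.1** *Fix $k$ and $\alpha>\beta_k$. For problems* (1.1) *with $l>0$, the optimal value can be approximated within the factor $\alpha$ in polynomial time. If $k=1$, a feasible design of weight at most $\alpha v$ can be computed in polynomial time, by solving two convex quadratic programs.*

**Proof.** For $k=1$ and $\tau=(3-\sqrt5)/2$, we have $(1-\tau)^2=\tau$ and $\kappa=\sqrt5-2$, so both terms of the maximum in (3.1) equal $\beta_1$. For $k=2$, the choice $\tau=1/4$ gives $\beta=\beta_2$. For $k\ge3$, the choice $\tau=1/(1+\sqrt{3k})$ gives $\beta=\beta_k$. We may therefore fix an admissible rational $\tau$ and $\varepsilon>0$ such that $(1+\varepsilon)^2\beta\le\alpha$.

Fix also a rational polyhedral norm on $\mathbf R^k$ lying between $|\cdot|$ and $(1+\varepsilon)|\cdot|$. Let $\tilde J\ge J$ be obtained by using this norm for the terms $|r_i|$ in (3.2). Minimization of $\tilde J$ is a convex quadratic program. It has a solution $(V,r)$, since $V$ ranges over a bounded set and the objective is coercive in $r$. A solution can be found in polynomial time [16].

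A feasible design $x^*$, with displacements $U^*$ and stresses $\sigma_i^*$, gives a feasible point of (3.2), consisting of $U^*$ and the vectors $(x_i^*-l_i)\sigma_i^*$. Here we use that no constraint vanishes. By (3.3),

$$J(V,r)\le\tilde J(V,r)\le\sum_i(x_i^*-l_i)\left((1+\varepsilon)(1-\tau)|\sigma_i^*|-\tau|\sigma_i^*|^2\right)\le(1+\varepsilon)^2\kappa\beta\sum_i(x_i^*-l_i).$$

Together with Proposition 3.1, this shows that

$$v\le\beta\sum_il_i+\tilde J(V,r)/\kappa\le\alpha v,\tag{3.7}$$

which proves the first assertion.

For $k=1$, the fixed point argument can be replaced by the quadratic program

$$\begin{array}{ll}\text{minimize}&\frac12\sum_il_i\langle b_i,u\rangle^2-\langle f^1,u\rangle\\ \text{subject to}&\tau s_i-(1-\tau)\le\langle b_i,u\rangle\le\tau s_i+(1-\tau),\ i=1,\dots,m.\end{array}$$

Its lower bounds are negative and its upper bounds are positive. Let $u$ be its solution, and set $\sigma_i=\langle b_i,u\rangle$. The optimality conditions read

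$$f^1=\sum_i(l_i\sigma_i+\mu_i)b_i,$$

where $\mu_i$ can be positive only at an active upper bound, and negative only at an active lower bound. Set $x_i=l_i+\mu_i/\sigma_i$ if $\mu_i\ne0$, and $x_i=l_i$ otherwise. Then $x\ge l$, $K(x)u=f^1$, and (3.4) holds. By (3.5) and (3.7), this design has weight at most $\alpha v$. ■

## 4 A General Hardness Result

Problem (3.2) allows the material added to a bar to have a stress different from that of the prescribed material. We shall show that, subject to one balance condition, it is NP-hard to tell such fictitious designs from real ones.

**Definition 4.1** A *split design* for (1.1) consists of rational $V\in\mathbf R^{n\times k}$, $d_i\ge0$ and $y_i\in Q$, $i=1,\dots,m$, such that $s_i=V^{\rm T}b_i$ belongs to $Q$ whenever $l_i>0$, and

$$\sum_ib_i(l_is_i+d_iy_i)^{\rm T}=F,\tag{4.1}$$

$$\sum_id_i(y_i-s_i)y_i^{\rm T}=0.\tag{4.2}$$

Its *weight* is $\omega=\sum_i(l_i+d_i)$.

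When $d_i=0$, the vector $y_i$ plays no role, and we shall not specify it.

**Theorem 4.1** *Suppose that some instance of* (1.1) *with $k$ load cases and optimal value $v$ has a split design of weight $\omega$, and that its vectors $b_i$ with $l_i>0$ span $\mathbf R^n$. Let $1\le\alpha<v/\omega$.*

*Then it is NP-hard to approximate within the factor $\alpha$ the optimal value of problems* (1.1) *with $k$ load cases. If the given instance has $l>0$, this is true for problems with all minimum volumes positive. Both assertions hold for plane trusses with rational joints and with pinned and roller supports, crossing bars being allowed.*

The principle of converting a gap example for a relaxation into a hardness result is familiar from constraint satisfaction [17]. For geometric problems, reductions from Label Cover in which all feasible vectors have mostly small coordinates in the unsatisfiable case appear in [12, 5]. We follow this plan. The ingredients specific to (1.1) are condition (4.2) and the construction in Section 4.2.

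### 4.1 Auxiliary Results

For $\eta\ge0$, an *$\eta$-perturbed design* consists of $x\ge l$, a matrix $U$, and vectors $\sigma_i\in Q$, given for those $i$ with $x_i>0$, such that

$$\sum_{i:\,x_i>0}x_ib_i\sigma_i^{\rm T}=F,\qquad\|\sigma_i-U^{\rm T}b_i\|_\infty\le\eta\ \text{ whenever }x_i>0.$$

Let $v(\eta)\le v$ be the infimum of the weights of such designs.

**Lemma 4.1** *For a fixed instance, $v(\eta)\to v$ as $\eta\to0+$.*

**Proof.** Take a sequence of $\eta_\nu$-perturbed designs of bounded weight, with $\eta_\nu\to0$. Passing to a subsequence, we may assume that $x^\nu\to x$, that all $x^\nu$ have the same support $S$, and that $\sigma_i^\nu\to\sigma_i\in Q$ for $i\in S$. The family $(\sigma_i)_{i\in S}$ is at distance zero from the linear subspace $\{(U^{\rm T}b_i)_{i\in S}\mid U\in\mathbf R^{n\times k}\}$, and so belongs to it. Since $x$ vanishes outside $S$, it is a feasible design, and its weight is at least $v$. ■

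A *Label Cover* instance is a bipartite multigraph with a mapping $\pi_e:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ takes the label of its left end to the label of its right end. We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [18]; for the regular form, see [8].

*For every $\zeta>0$ there exist $R$, $R'$ and a polynomial-time mapping from 3-CNF formulas to Label Cover instances, regular on each side, with the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\zeta$ of the edges.*

The proof of the next lemma uses the pairwise disagreement argument of Feige [8].

**Lemma 4.2** *For every $\eta>0$ there exist an integer $R$ and a polynomial-time mapping which assigns to a 3-CNF formula an integer $N$ and a set $\mathcal C$ of nonzero integer vectors in $\mathbf R^{N\times R}$, containing all unit vectors, such that the polytope*

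$$P=\{t\in\mathbf R^{N\times R}\mid|\langle c,t\rangle|\le1\ \ \forall\,c\in\mathcal C\}$$

*has the following properties.*

(a) *If the formula is satisfiable, there exist $\rho(1),\dots,\rho(N)$ such that $P$ contains the vector whose entries are $1$ in the positions $(g,\rho(g))$ and $0$ elsewhere.*

(b) *If it is not satisfiable, then $\sum_{g=1}^N\max_\rho|t_{g\rho}|\le\eta N$ for all $t\in P$.*

**Proof.** Fix an integer $D\ge\max\{2,2/\eta\}$, and take the Label Cover instance for $\zeta=\eta/D^2$, with left vertices $1,\dots,N$. Consider any $D$ edges $e_1,\dots,e_D$ with a common right end, and with left ends $g_1,\dots,g_D$. For all labels $\rho_1,\dots,\rho_D$ such that the values $\pi_{e_\nu}(\rho_\nu)$ are pairwise distinct, and for all choices of signs, impose the inequality

$$\Big|\sum_{\nu=1}^D\pm t_{g_\nu\rho_\nu}\Big|\le1 .$$

Add the inequalities $|t_{g\rho}|\le1$, and discard those whose left-hand side is identically zero. This defines a set $\mathcal C$ of polynomial size.

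If a labeling $\rho(\cdot)$ extends to one satisfying all edges, then in each of these sums $\rho_\nu=\rho(g_\nu)$ for at most one $\nu$. This proves (a).

To prove (b), let $t\in P$. Label $g$ by an index $\rho(g)$ attaining $\mu_g=\max_\rho|t_{g\rho}|\le1$. Choose a right vertex uniformly, and then $D$ of its edges independently and uniformly. By regularity, each $g_\nu$ is uniformly distributed.

Given the right vertex, the probability that two specified edges have the same value $\pi_{e_\nu}(\rho(g_\nu))$ is at most the probability of the most frequent value. The average of the latter over the right vertices is the fraction of edges satisfied when each right vertex is labeled by its most frequent value, and so is at most $\zeta$. Thus the $D$ values are pairwise distinct with probability at least $1-D^2\zeta/2$. In that event $\sum_\nu\mu_{g_\nu}\le1$, and in any event this sum is at most $D$. Taking expectations, we obtain

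$$\frac1N\sum_g\mu_g\le\frac1D+\frac{D^2\zeta}2\le\eta .$$

This proves (b). ■

We next show that arbitrary vectors $b_i$ are no more general than those of plane trusses. Synthesis of spring networks with a prescribed response is studied in [11]. Here the weight and the stress bounds must be preserved as well, and we use the funicular polygon of classical statics for this purpose.

**Lemma 4.3** *Given an instance of* (1.1), *one can construct in polynomial time an instance with the same $k$ and the same optimal value which describes a plane truss with distinct rational joints, pinned and roller supports, and possibly crossing bars. If all minimum volumes are positive, they remain so.*

**Proof.** Let $\Delta>0$ be a small rational number. Place joints $P_h=(h\Delta,0)$, $h=1,\dots,n$, on rollers that allow only vertical motion. The downward displacement of $P_h$ represents $u_h$, and its downward load in case $j$ is $f_h^j$.

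Fix $i$, and write $b=b_i$. Let $h_1<\dots<h_p$ be the indices of the nonzero components of $b$, and set $h_0=0$, $h_{p+1}=n+1$. For a height $H$ to be chosen, introduce new joints

$$Z_\nu=(h_\nu\Delta,\,Y_\nu),\qquad Y_\nu=H+\Delta\sum_hb_h\max\{h_\nu-h,0\},\qquad\nu=0,\dots,p+1.$$

Pin $Z_0$ and $Z_{p+1}$. Join consecutive joints $Z_\nu$ to form a chain, and join $Z_\nu$ to $P_{h_\nu}$ by a hanger for $\nu=1,\dots,p$.

The slope of the chain jumps by $b_{h_\nu}\ne0$ at $Z_\nu$. Consequently, equilibrium at $Z_1,\dots,Z_p$ determines the axial forces of these $2p+1$ members up to a common factor. The axial forces per unit length can be taken as

$$\phi_e=\frac1{\Delta(h_\nu-h_{\nu-1})}\ \text{ for }e=Z_{\nu-1}Z_\nu,\qquad\phi_e=\frac{b_{h_\nu}}{Y_\nu}\ \text{ for }e=Z_\nu P_{h_\nu}.$$

They balance the downward load $b$ on the rollers.

Now apply to this assembly the shear $(X,Y)\mapsto(X+iY,Y)$. The joints $P_h$ stay in place, and the same $\phi_e$ still balance the same load. Let $\ell_e$ be the new lengths, and set $a_e=\phi_e\ell_e^2\ne0$. These are the forces in the sense of Section 1, and they are rational. Moreover,

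$$\sum_e|a_e|=(1+i^2)\|b\|_1H+C_i\Delta,$$

where $C_i$ is rational and independent of $H$ and $\Delta$. Choose $H$ so that this sum equals one. For a suitable $\Delta$ of polynomial encoding length, all heights $Y_\nu$ in all assemblies exceed $(n+1)\Delta$. The new joints of assembly $i$ satisfy $0\le X-iY\le(n+1)\Delta$, so all joints are distinct. Give member $e$ the minimum volume $|a_e|l_i$.

By construction, forces in the assembly are in equilibrium at its free joints if and only if they have the form $a_eq$ with $q\in\mathbf R^k$. Their contribution at the rollers is then $b_iq^{\rm T}$. Dually, given the displacements $U$ of the rollers, stresses $\sigma_e$ are produced by some displacements of the free joints if and only if

$$\sum_ea_e\sigma_e=U^{\rm T}b_i.\tag{4.3}$$

A feasible design of the original instance therefore gives one of the plane truss, with the same weight, by $x_e=|a_e|x_i$ and $\sigma_e={\rm sign}(a_e)\sigma_i$.

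Conversely, take a feasible design of the plane truss, with forces $x_e\sigma_e=a_eq$ in assembly $i$. If some $x_e$ is zero, then $q=0$ and $l_i=0$, and we set $x_i=0$. Otherwise, set $x_i=(\sum_ea_e^2/x_e)^{-1}$. By (4.3), $U^{\rm T}b_i\in Q$ and $x_iU^{\rm T}b_i=q$. The minimum volumes give $x_i\ge l_i$, and the Cauchy–Schwarz inequality gives $x_i\le\sum_ex_e$. We obtain a feasible design of the original instance of no greater weight. ■

### 4.2 Proof of Theorem 4.1

We shall take many replicas of the given instance and provide each with $R$ alternative places for the added material. Each place has extra degrees of freedom, which can change its stresses from $s_i$ to $y_i$. Thin bars confine these degrees of freedom to the polytope of Lemma 4.2.

Let $I=\{i\mid d_i>0\}$, and let $p$ be the rank of the family $y_i-s_i$, $i\in I$. We have $p\ge1$, since otherwise $l+d$ would be a feasible design of weight $\omega<v$. Choose a rational factorization

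$$y_i-s_i=A^{\rm T}z_i,\quad i\in I,$$

where the vectors $z_i$ span $\mathbf R^p$, and $A\in\mathbf R^{p\times k}$ has rank $p$ and entries in $[-1,1]$. As $A^{\rm T}$ is injective, (4.2) gives

$$\sum_{i\in I}d_iz_iy_i^{\rm T}=0.\tag{4.4}$$

Fix a rational $\varepsilon\in(0,1)$ such that

$$\alpha(1+\varepsilon)(\omega+2\varepsilon)<(1-\varepsilon)^2v.\tag{4.5}$$

By Lemma 4.1, there is $\eta_0>0$ with $v(\eta_0)\ge(1-\varepsilon)v$. Set $\bar z=\max_{i\in I}\|z_i\|_1$, and apply Lemma 4.2 with $\eta=\varepsilon\eta_0/(pk\bar z)$ to a given formula.

*The new instance.* Its displacement coordinates are $u_g\in\mathbf R^n$ and $t_{g\rho}\in\mathbf R^p$, for $g=1,\dots,N$ and $\rho=1,\dots,R$. In load case $j$, each $u_g$ carries the load $f^j$, and the $t_{g\rho}$ are unloaded. We specify the bars by their stresses, as linear functions of the displacement.

- For each $g$ and $i$ there is an *original bar*, with stress $\langle b_i,u_g\rangle$ and minimum volume $l_i$.
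- For each $g$, $\rho$ and $i\in I$ there is a *copy*, with stress $\langle b_i,u_g\rangle+\langle z_i,t_{g\rho}\rangle$. Its minimum volume is $\delta$ if $l_i>0$, and zero otherwise.
- For each $c\in\mathcal C$ and $h=1,\dots,p$ there is a *test bar*, with stress $\sum_{g,\rho}c_{g\rho}(t_{g\rho})_h$ and minimum volume $\delta$.

The number $\delta>0$ is chosen below. If $l>0$, all the new minimum volumes are positive. We write $U_g$ and $T_{g\rho}$ for the matrices formed by $u_g$ and $t_{g\rho}$ over the $k$ load cases.

*The satisfiable case.* Take $\rho(\cdot)$ from Lemma 4.2 (a). Set $U_g=V$, $T_{g\rho(g)}=A$, and $T_{g\rho}=0$ for $\rho\ne\rho(g)$. Give the original bars the volumes $l_i$, and the copies with $\rho=\rho(g)$ the volumes $d_i$. Give the volume $\varepsilon/(pR)$ to each test bar associated with the unit vector in a position $(g,\rho)$, $\rho\ne\rho(g)$; these bars are unstressed. For the moment, let all other volumes be zero. The weight is at most $N(\omega+\varepsilon)$.

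The selected copies have stresses $y_i$. The other copies and the original bars have stresses $s_i$. Equilibrium holds at $u_g$ by (4.1), at $t_{g\rho(g)}$ by (4.4), and trivially at the remaining coordinates. The stresses of all test bars lie in $Q$, by Lemma 4.2 (a) and the bound on the entries of $A$. Hence every bar with a positive volume or a positive minimum volume has its stress in $Q$.

The stiffness matrix of this design is block diagonal with respect to $g$, and its blocks coincide up to a permutation of coordinates. They are positive definite. Indeed, for a null vector, the original bars force $u_g=0$, the selected copies then force $t_{g\rho(g)}=0$, and the test bars force the other $t_{g\rho}$ to be zero. The least eigenvalue $\lambda_0>0$ is thus independent of the formula and of $\rho(\cdot)$.

Now add $\delta$ to the volume of every copy and test bar with minimum volume $\delta$. Let $\bar m$ be the number of bars in the new instance, and $\bar b$ the largest norm of their vectors. In each load case, the old displacement violates equilibrium by at most $\delta\bar m\bar b$ in norm. Since the least eigenvalue has not decreased, restoring equilibrium changes each stress by at most $\delta\bar m\bar b^2/\lambda_0$.

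Choose $\delta$ so that this number and $\delta\bar m$ are at most $\varepsilon$. This can be done in polynomial time and without knowing $\rho(\cdot)$. Multiplying all volumes by $1+\varepsilon$, we obtain a feasible design of weight at most

$$(1+\varepsilon)(\omega+2\varepsilon)N.\tag{4.6}$$

*The unsatisfiable case.* Take any feasible design, and let $\mu_g$ be the largest absolute value of an entry of $T_{g1},\dots,T_{gR}$. All test bars are present, so Lemma 4.2 (b) applies to each of the $p$ coordinates in each of the $k$ load cases. Hence $\sum_g\mu_g\le pk\eta N$. It follows that $\bar z\mu_g\le\eta_0$ for at least $(1-\varepsilon)N$ indices $g$.

Fix such an index. Let $x_i$ be the total volume of the original bar $(g,i)$ and its copies. If $x_i>0$, let $\sigma_i$ be the average of their stress vectors, weighted by volume. Then $x\ge l$, $\sigma_i\in Q$, and $\|\sigma_i-U_g^{\rm T}b_i\|_\infty\le\eta_0$. No other bars act on $u_g$, so $\sum_ix_ib_i\sigma_i^{\rm T}=F$. This is an $\eta_0$-perturbed design of the given instance. Summing over these $g$, we see that the total weight is at least

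$$(1-\varepsilon)Nv(\eta_0)\ge(1-\varepsilon)^2vN.\tag{4.7}$$

By (4.5)–(4.7), an approximation within the factor $\alpha$ decides whether the formula is satisfiable. The assertion about plane trusses follows from Lemma 4.3. ■

## 5 Sharpness of the Estimates

It remains to exhibit instances with light split designs. In this section, plane trusses are understood as in Theorem 4.1.

### 5.1 The Case of Vanishing Constraints

Definition 4.1 places no bound on $s_i$ when $l_i=0$. A pair of removable bars can therefore act as a nearly rigid connection in every light feasible design, and yet open freely in a split design. We insert such connections into Example 1.1.

**Theorem 5.1** *For every fixed $k\ge1$ and $1\le\alpha<\gamma_k$, it is NP-hard to approximate the optimal value of* (1.1)*, with $l\ge0$, within the factor $\alpha$, even for plane trusses.*

**Proof.** If $k\le4$, take $\lambda=2$. If $k>4$, take a rational $\lambda\in(\alpha,\sqrt k]$. By (1.2), there is $\gamma\in(\alpha,\gamma_k]$ such that the optimal value in Example 1.1 is at least $\gamma$ for every $\delta>0$.

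Let $M=k+1>\gamma$, and let $L\ge1$ and $\delta>0$ be rational. Consider the instance with coordinates $(u,u',u'')\in\mathbf R^{3k}$ and with the bars listed below, where $\xi\in\{-1,1\}^k$, $h=1,\dots,k$, and $\mathbf 1=(1,\dots,1)$. The loads are $f^j=(e^j,\,0,\,(M+\delta/L)\mathbf 1)$.

| Stress | $l_i$ | $s_i$ | $d_i$ | $y_i$ |
|---|---|---|---|---|
| $\langle\xi,u\rangle$ | $2^{-k}$ | $\xi$ | $0$ | |
| $\lambda u_h+u'_h$ | $\delta$ | $0$ | $0$ | |
| $u''_h$ | $\delta$ | $\mathbf 1/L$ | $0$ | |
| $L(u''_h\pm u'_h)$ | $0$ | $\mathbf 1\mp L\lambda e^h$ | $M/(2L)$ | $\mathbf 1$ |

The bars with positive minimum volumes span the space. The vectors $s_i$ in the table correspond to the matrix $V$ with columns $(e^j,-\lambda e^j,\mathbf 1/L)$. Equation (4.1) is verified directly, using $2^{-k}\sum_\xi\xi\xi^{\rm T}=I$. Equation (4.2) holds because the two terms from each pair in the last row cancel. We thus have a split design of weight

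$$\omega=1+2k\delta+kM/L .$$

Take any feasible design. Suppose first that a bar of the $h$-th pair in the last row is absent. In the first load case, let $q$ be the force in the other bar of this pair, and let $q'$ and $q''$ be the forces in the $h$-th bars of the second and third rows. Equilibrium at $u'_h$ and $u''_h$ gives

$$q'\pm Lq=0,\qquad q''+Lq=M+\delta/L .$$

The weight is then at least $|q'|+|q''|\ge M$.

Suppose now that all bars in the last row are present. Then $|u'_h|\le1/L$ in every load case. The bars of the first two rows thus form a $(1/L)$-perturbed design for Example 1.1. By Lemma 4.1, for fixed $\delta$ we obtain

$$\liminf_{L\to\infty}\frac v\omega\ge\frac\gamma{1+2k\delta}.$$

Hence $v/\omega>\alpha$ for suitable $\delta$ and $L$, and Theorem 4.1 applies. ■

### 5.2 The Case of Positive Minimum Volumes

For a single load, three bars are enough to match Theorem 3.1.

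**Example 5.1** Let $k=1$, $n=2$ and $m=3$. For a rational $a>1$, set $A=2a+1$ and $\theta=1/(4a^2)$. Let

$$b_1=(1,0),\quad b_2=(0,1),\quad b_3=(-A-1,\,A),\quad l=(1,\delta,\delta),\quad f^1=b_1+A\theta b_2+\theta b_3,$$

where $\delta>0$ is small and rational.

Take $V=(1,1)^{\rm T}$, so that $(s_1,s_2,s_3)=(1,1,-1)$. Set

$$y_2=y_3=y=\frac{(A-1)\theta-2\delta}{(A+1)\theta}\in(0,1),\qquad d_1=0,\quad d_2=\frac{A\theta-\delta}y,\quad d_3=\frac{\theta+\delta}y .$$

Then (4.1) holds. Equation (4.2) reads $(A\theta-\delta)(y-1)+(\theta+\delta)(y+1)=0$, which is true by the choice of $y$. The weight of this split design satisfies

$$\omega=1+2\delta+\frac{(A+1)\theta}y\to1+\frac{(a+1)^2}{2a^3}\quad\text{as }\delta\to0+.\tag{5.1}$$

We claim that every feasible design has weight

$$W\ge1+(2A-1)\theta=1+\frac{4a+1}{4a^2}.\tag{5.2}$$

The equilibrium equations are

$$q_1=1-(A+1)\theta+(A+1)q_3,\qquad q_2=A(2\theta-q_3).$$

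If $q_3\le0$, then $W\ge1+q_2\ge1+2A\theta$. Let $q_3>0$, and set $z=\sigma_3\in(0,1]$. Since $x_2\ge q_2$ and $x_3=q_3/z$,

$$W\ge x_1+2A\theta-(A-1/z)q_3.\tag{5.3}$$

This proves (5.2) if $z\le1/A$, so let $z>1/A$. We have $(A+1)\sigma_1=A\sigma_2-z\le A-z$. Multiply this inequality by $x_1$, and use the first equilibrium equation together with $(A+1)^2\theta-1=A/a^2$. The result is

$$(A+1)^2q_3\le(x_1-1)(A-z)+A/a^2-z .$$

Furthermore, $(A-1/z)(A-z)\le(A+1)^2$, and

$$\left(A-\frac1z\right)\left(\frac A{a^2}-z\right)=\frac{A^2}{a^2}+1-Az-\frac A{a^2z}\le\left(\frac Aa-1\right)^2=(A+1)^2\theta .$$

As $x_1\ge1$, it follows that $(A-1/z)q_3\le x_1-1+\theta$. Substitution into (5.3) gives (5.2).

At $a=2+\sqrt5$ we have $a^2=4a+1$. The right-hand side of (5.2) then equals $5/4$, and the limit in (5.1) equals $5/a$. Their ratio is $a/4=\beta_1$.

**Theorem 5.2** *For every fixed $k\ge1$ and*

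$$1\le\alpha<\max\left\{\frac{2+\sqrt5}4,\ \frac{1+\sqrt k}4\right\},$$

*it is NP-hard to approximate the optimal value of* (1.1) *within the factor $\alpha$, even for plane trusses with all minimum volumes positive.*

**Proof.** Suppose that $\alpha<\beta_1$. In Example 5.1, take a rational $a$ close to $2+\sqrt5$, and then a small $\delta$. By (5.1) and (5.2), $v/\omega>\alpha$, so Theorem 4.1 gives the assertion for $k=1$. Adding zero loads extends it to all $k$.

Suppose now that $\alpha<(1+\sqrt k)/4$, and choose a rational $\lambda\le\sqrt k$ with $\alpha<(1+\lambda)/4$. Take coordinates $(u,u')\in\mathbf R^{2k}$, and bars with stresses

$$\langle\xi,u\rangle,\quad\langle\xi,u'\rangle,\quad\lambda u_h,\qquad\xi\in\{-1,1\}^k,\quad h=1,\dots,k,$$

all of minimum volume $\delta>0$. Let $f^j=(e^j/4,\,(1/4+2^k\delta)e^j)$.

Let $V$ have columns $(0,e^j)$. In the first two families set $d_i=2^{-k-1}$ and $y_i=\xi/2$, and in the third set $d_i=0$. Then (4.1) holds. The first two families contribute $I/8$ and $-I/8$ to the sum in (4.2). Thus we have a split design, whose weight tends to one as $\delta\to0+$.

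The stiffness matrix of any feasible design is block diagonal. As in Example 1.1, the diagonal entries of the block associated with $u$ are at least $\lambda/4$. All bar vectors have squared norm at most $k$, so the bars acting on $u$ weigh at least $\lambda/4$. Equilibrium at $u'_1$ in the first load case shows that the remaining bars weigh at least $1/4$. Hence $v/\omega>\alpha$ for small $\delta$, and Theorem 4.1 applies again. ■

Theorems 2.1 and 5.1 give the first row of the table in Section 1, and Theorems 3.1 and 5.2 give the second. Two questions remain open for the sizing problem with $k\ge2$. One is the exact value of its threshold. The other is whether a design attaining the estimate of Theorem 3.1 can be computed in polynomial time, since Proposition 3.1 obtains it from a fixed point theorem. Local buckling constraints, whose difficulties in topology design are discussed in [9], are not covered by our upper bounds.
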